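# Decentralized Online Riemannian Optimization Without Upper Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds for decentralized online optimization on positively curved manifolds require a domain smaller than the convexity radius, and they can diverge as the domain approaches that size. We remove this restriction. On any compact geodesically convex domain of any Riemannian manifold, we give an algorithm whose expected regret is at most $2LD\sqrt{(\zeta+\Delta)T}$ for every agent. Here $L$ is the Lipschitz constant, $D$ and $\Delta$ are the diameters of the domain and of the network, and $\zeta$ depends only on $D$ and a lower curvature bound. The algorithm uses one subgradient per round, and each message is one point and one scalar. Additional local subgradients give $3LD\sqrt{\Delta T}$, with no curvature term. A matching lower bound holds for every network, on domains as large as a closed hemisphere. We also give deterministic algorithms. Under two-point bandit feedback with $n$ agents in dimension $d$, we obtain $6LD\sqrt{\zeta(\Delta+d/n)T}$, which for large $T$ is minimax optimal over nonnegatively curved domains.

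## I. Introduction

In online Riemannian optimization, a learner chooses points of a manifold while geodesically convex losses arrive one at a time. Its performance is compared with that of the best fixed point [7]. In the *decentralized* version, each loss is spread over a network of agents that can talk only to their neighbors. Chen and Sun [2] introduced this problem on Hadamard manifolds.

Sahinoglu and Shahrampour [1] allowed positive curvature. They assume that the sectional curvature lies in $[K_{\min},K_{\max}]$ and that the diameter of the domain satisfies
$$D<r_{\rm cx}:=\tfrac12\min\{r_{\rm inj},\,\pi/\sqrt{K_{\max}}\},\tag{1}$$
where $r_{\rm inj}$ is the injectivity radius. For Hadamard manifolds we read $r_{\rm cx}=\infty$. The regret bound proved in [1, Theorem IV.2] is at least
$$\frac{4n^{1/4}}{C_2}\,LD\sqrt{\zeta T/\lambda}.\tag{2}$$
Here $\lambda$ is the spectral gap of the network, and $C_2=\sqrt{K_{\max}}D\cot(\sqrt{K_{\max}}D)$, with $C_2=1$ if $K_{\max}\le0$. On the unit sphere, (2) is already infinite for a ball of radius $\pi/4$. That paper asks for the true dependence of regret on curvature and on the network. Hu, Qiu and Xu [3] recently gave a nearly optimal answer on Hadamard manifolds, provided that agents transmit entire functions.

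In this paper, we show that neither an upper curvature bound nor the injectivity radius needs to enter the regret. Without (1), the squared distance may be nonconvex and nonsmooth, which raises two difficulties.

*(i) Consensus Challenge:* The regret analysis tracks the mean squared distance from the agents to the comparator. If this distance is not convex, averaging can increase it.

*(ii) Feasibility Challenge:* Projection onto the domain can move an iterate away from the comparator. The existing estimate of this error [7] also needs a small diameter.

Our *contributions* are the following.

- We construct a consensus step and a feasible descent step whose guarantees do not involve positive curvature (Lemma III.1 and Theorem III.3).
- We prove an expected regret bound of $2LD\sqrt{(\zeta/q+\Delta)T}$ with $q$ local subgradients per round, on every compact geodesically convex domain (Theorem IV.2). We attain the same order deterministically under (1) and under nonnegative curvature (Theorems IV.2 and IV.3).
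- We remove (1) in the two-point bandit setting, and improve the dimension factor of [1] from a multiplicative $d$ to an additive $\sqrt{d/n}$ (Theorem V.2).
- We prove lower bounds that match the network and dimension terms (Theorems VI.1 and VI.2).

**Table I.** Order of the regret bounds, in units of $LD$. A star marks a bound in expectation. The bounds of [1] are averaged over agents, and the others hold for each agent. One always has $\Delta=O(\lambda^{-1/2}\log 2n)$.

| Reference | Geometry | Feedback | Message | Regret |
|---|---|---|---|---|
| [1] | (1) | gradient | point | $n^{1/4}C_2^{-1}\sqrt{\zeta T/\lambda}$ |
| [1] | (1) | two values | point | $d\,n^{1/4}C_2^{-1}\sqrt{\zeta T/\lambda}$ * |
| [3] | Hadamard | local loss | point | $n^{1/4}\sqrt{T/\lambda}$ |
| [3] | Hadamard | local loss | function | $\lambda^{-1/4}\sqrt{T\log n}$ |
| Thm. IV.2(a) | any | gradient | point, scalar | $\sqrt{(\zeta+\Delta)T}$ * |
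| Thm. IV.2(a) | any | local loss | point, scalar | $\sqrt{\Delta T}$ * |
| Thm. IV.2(b) | (1) | gradient | point, scalar | $\sqrt{(\zeta+\Delta)T}$ |
| Thm. IV.3(a) | any | gradient | point or vector | $\sqrt{\zeta\Delta T}$ |
| Thm. IV.3(b) | any | local loss | function | $\sqrt{\Delta T}$ |
| Thm. V.2 | any | two values | point or vector | $\sqrt{\zeta(\Delta+d/n)T}$ * |

### A. Literature Review

**Decentralized Euclidean Optimization:** Wan et al. [13] obtained regret of order $\lambda^{-1/4}\sqrt{T\log n}$ from blocking and accelerated gossip. They proved a nearly matching lower bound by placing the losses far from the agent under study, and we reuse that device. We also borrow interleaved copies of a learner from delayed prediction [14], aggregation along a tree from distributed mini-batching [15], and local steps from local SGD [16]. Following one randomly chosen agent is related to randomized incremental methods [17].

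**Decentralized Riemannian Optimization:** The analysis of [1] has been extended to strongly convex losses [4], again under (1). Offline guarantees under two-sided curvature bounds appear in [6]. Curvature-free regret is known on Hadamard manifolds, for horospherically convex losses [5] and for implicit updates [3]. We know of no decentralized regret bound on general manifolds beyond (1).

**Optimization Under Lower Curvature Bounds:** The unconstrained subgradient method needs only a lower curvature bound [9]. Paris [10] analyzes centralized exponential weights under a measure contraction condition, using entire losses and barycenters. Closest to our descent step is the work of Ohta and Pálfia [11], who use the gradient exponential map of Perelman and Petrunin [12]. Their space has no boundary, and their iterates are assumed to remain in the feasible set. Our step is a finite discretization of the same map. It enforces the constraint and has an explicit error bound.

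## II. Preliminaries

### A. Background on Riemannian Optimization

Let $\mathcal M$ be a smooth connected Riemannian manifold of dimension $d$, with distance $d(\cdot,\cdot)$. It need not be complete. We call $\mathcal X\subseteq\mathcal M$ *g-convex* if any two of its points are joined by at least one minimizing geodesic contained in $\mathcal X$. For $x,u\in\mathcal X$, let $\mathrm{Log}_x(u)$ be the *set* of initial velocities of these geodesics, parametrized on $[0,1]$. We write $\mathrm P_{\mathcal X}(y)$ for a point of $\mathcal X$ nearest to $y$. All ties are broken by a fixed measurable rule.

A function on $\mathcal X$ is g-convex if it is convex along geodesics in $\mathcal X$. Convexity on an interval is a local property, so it makes no difference whether we test all geodesics or only minimizing ones. A vector $g\in T_x\mathcal M$ is a *subgradient* of $f$ at $x$ if
$$f(u)\ge f(x)+\langle g,a\rangle\quad\text{for all }u\in\mathcal X,\ a\in\mathrm{Log}_x(u).\tag{3}$$
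The gradient of a differentiable g-convex function is a subgradient.

### B. Problem Formulation

**Network Model:** The $n$ agents are the vertices of a graph. In round $t$, agent $i$ plays $x_{i,t}\in\mathcal X$, receives feedback on its loss $f_{i,t}$, and exchanges one message with each neighbor. The global loss is $f_t=\frac1n\sum_jf_{j,t}$.

**Regret Definition:** The regret of agent $i$ against $u\in\mathcal X$ is
$$\mathrm{Reg}_i(u)=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(u)\big).$$
Let $x^*$ minimize $\sum_tf_t$ over $\mathcal X$. The regret studied in [1] is $\frac1n\sum_i\mathrm{Reg}_i(x^*)$, so our upper bounds apply to it as well.

In the bandit setting, agent $i$ chooses two points $x_{i,t,1},x_{i,t,2}\in\mathcal X$ and then sees the values of $f_{i,t}$ at those points. We define $\mathrm{Reg}^{\rm 2Ban}_i(u)$ by replacing $f_t(x_{i,t})$ with the mean of $f_t$ over the two points. Losses are *oblivious* if they are fixed before play begins.

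### C. Technical Assumptions

**Assumption II.1.** The graph is connected and undirected. Its diameter is $\Delta$, where we set $\Delta=1$ if $n=1$.

**Assumption II.2.** The set $\mathcal X$ is compact and g-convex, with diameter $D>0$.

**Assumption II.3.** Each $f_{i,t}$ is g-convex and $L$-Lipschitz on $\mathcal X$. A subgradient query returns a subgradient of norm at most $L$.

These assumptions are in force throughout. By compactness, the sectional curvatures at points of $\mathcal X$ have a lower bound $K_{\min}$. Put
$$\zeta=\sqrt{-K_{\min}}\,D\coth(\sqrt{-K_{\min}}\,D)\ \text{ if }K_{\min}<0,\qquad \zeta=1\ \text{ otherwise}.$$
This is the constant $C_1$ of [1].

Compactness also gives $r\in(0,D]$ such that, for every $p\in\mathcal X$, the map $\mathrm{Exp}_p$ is a diffeomorphism on the tangent ball of radius $4r$ and
$$0\preceq\mathrm{Hess}\,\tfrac12d^2(\cdot,p)\preceq2I\quad\text{on }B(p,4r).\tag{4}$$
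For example, if $\mathcal M$ is complete with curvature in $[-\kappa,\kappa]$, one may take $r=\min\{D,r_{\rm inj}/4,1/(4\sqrt\kappa)\}$. The radius $r$ affects the amount of local computation but appears in no regret bound.

Two examples with $\zeta=1$ show what is gained over (1). The first is the closed unit hemisphere, with $D=\pi$. The second lies in the manifold of nondegenerate Gaussian measures on $\mathbb R^k$, $k\ge2$, whose Wasserstein metric has nonnegative curvature [21]. The set
$$\{\mathcal N(m,\Sigma):\ \|m\|^2+\mathrm{tr}\,\Sigma\le1,\ \det\Sigma\ge\varepsilon\}$$
is compact and has $D\le2$. It is g-convex by displacement convexity of the second moment and of negative entropy [22]. Its maximal curvature tends to infinity as $\varepsilon\to0$, whereas our bounds are uniform in $\varepsilon$.

We use two known facts.

**Lemma II.4** ([8, Lemma 5]). *For $x,y,u\in\mathcal X$, $w\in\mathrm{Log}_y(x)$ and $a\in\mathrm{Log}_y(u)$,*
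$$d^2(x,u)\le d^2(y,u)-2\langle w,a\rangle+\zeta\|w\|^2.$$

The cited lemma concerns triangles in Alexandrov spaces with curvature bounded below. For each $K<\min\{K_{\min},0\}$, the compact geodesic space $\mathcal X$ has curvature at least $K$ locally. The globalization theorem [19, Theorem 10.3.1] makes this bound global. We apply the cited lemma and let $K\uparrow\min\{K_{\min},0\}$.

**Lemma II.5** (after [18]). *Let $W$ be symmetric and doubly stochastic, with off-diagonal entries supported on the edges of the graph. If $\lambda=1-\sigma_2(W)>0$, where $\sigma_2$ is the second singular value, then $\Delta\le\lceil\ln(2n)/\sqrt{2\lambda}\rceil$.*

## III. Consensus and Descent Without Convexity of Distance

Suppose that agent $j$ holds $y_j\in\mathcal X$. We consider two ways to agree on one point.

*Selection.* Each agent draws an independent uniform priority in $[0,1]$ and attaches it to its point. In each exchange, every agent forwards the pair with the smallest priority it has seen.

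*Tree averaging.* Fix in advance a spanning tree of depth at most $\Delta$, and give each point weight one. Points are merged on their way to the root. Merging $y$ and $y'$, of weights $k$ and $k'$, gives the point at fraction $k'/(k+k')$ along a minimizing geodesic in $\mathcal X$ from $y$ to $y'$. That point has weight $k+k'$. The root broadcasts the final point.

**Lemma III.1** (Consensus). *(a) After $\Delta$ exchanges of selection, all agents hold the same $z\in\mathcal X$. For every $u\in\mathcal X$,*
$$\mathbb E\,d^2(z,u)=\tfrac1n\textstyle\sum_jd^2(y_j,u).$$
*(b) After $2\Delta$ exchanges of tree averaging, all agents hold the same $z\in\mathcal X$. If $d^2(\cdot,u)$ is g-convex on $\mathcal X$, then $d^2(z,u)\le\frac1n\sum_jd^2(y_j,u)$.*

Selection needs no identifiers, tree or coordinator. It also works on directed and time-varying networks, provided that flooding from any agent reaches all agents within $\Delta$ rounds.

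We next turn to feasibility. A short projected step satisfies a descent inequality on any domain, although with a poor constant.

**Lemma III.2.** *Let $x,u\in\mathcal X$, $a\in\mathrm{Log}_x(u)$ and $v\in T_x\mathcal M$ with $\|v\|\le r$. Then $y=\mathrm P_{\mathcal X}(\mathrm{Exp}_x(v))$ satisfies $d(x,y)\le\|v\|$ and*
$$d^2(y,u)\le d^2(x,u)-2\langle v,a\rangle+\frac{2D}{r}\|v\|^2.$$

To remove the factor $D/r$, we split the step into pieces. Each piece after the first moves directly away from the starting point. Let $H_m=\sum_{k\le m}1/k$. Given any $v\in T_x\mathcal M$, let $m$ be the least positive integer with $m\ge\|v\|/r$ and $m\ge2DH_m/r$. Define
$$y_1=\mathrm P_{\mathcal X}\big(\mathrm{Exp}_x(v/m)\big),\qquad y_{k+1}=\mathrm P_{\mathcal X}\big(\mathrm{Exp}_{y_k}(-w_k/k)\big),\quad w_k\in\mathrm{Log}_{y_k}(x).\tag{5}$$
We call $\mathrm R_x(v):=y_m$ the *radial step*. It takes $m=O(\frac Dr\log\frac{eD}r+\frac{\|v\|}r)$ evaluations of the exponential, logarithm and projection maps. It uses no feedback and no communication.

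**Theorem III.3** (Radial Step). *For all $x,u\in\mathcal X$, $a\in\mathrm{Log}_x(u)$ and $v\in T_x\mathcal M$, the point $\mathrm R_x(v)$ is well defined and lies in $\mathcal X$. Moreover, $d(x,\mathrm R_x(v))\le\|v\|$ and*
$$d^2(\mathrm R_x(v),u)\le d^2(x,u)-2\langle v,a\rangle+2\zeta\|v\|^2.\tag{6}$$

The projection error of piece $k$ is of order $m^{-2}$, and the later pieces amplify it by $m/k$. The total is therefore of order $H_m/m$, which the choice of $m$ makes small.

## IV. Decentralized Online Riemannian Optimization: Full Information

Fix a step size $\eta$ and an integer $q\ge1$. The *local update* $\mathrm U_q(x,f)$ starts at $x^0=x$ and returns $x^q$, where
$$x^{k+1}=\mathrm R_{x^k}(-\eta g^k/q)$$
and $g^k$ is a subgradient of $f$ at $x^k$. The case $q=1$ is the feedback model of [1]. Any $q$ is available if the agent sees its own loss, as in [3].

**Lemma IV.1** (Local Update). *Let $f$ satisfy Assumption II.3 and let $x^+=\mathrm U_q(x,f)$. Then $d(x,x^+)\le\eta L$, and for all $u\in\mathcal X$,*
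$$f(x)-f(u)\le\frac{d^2(x,u)-d^2(x^+,u)}{2\eta}+\eta L^2\Big(\frac\zeta q+\frac12\Big).$$

Divide the rounds into consecutive blocks $I_1,\dots,I_B$ of length $\tau$, with the last possibly shorter. Odd and even blocks form two separate learners. One plays while the other reaches consensus.

> **Algorithm 1** (Local Radial Descent)
>
> Fix a common point $z_1=z_2\in\mathcal X$. In block $b$, each agent $i$ does the following.
> 1. Set $x\leftarrow z_b$.
> 2. For each $t\in I_b$, play $x_{i,t}=x$ and set $x\leftarrow\mathrm U_q(x,f_{i,t})$. Call the final point $y_{i,b}$.
> 3. If $2\le b<B$, use the exchanges of this block to run consensus on $y_{1,b-1},\dots,y_{n,b-1}$. Call the result $z_{b+1}$.

**Theorem IV.2** (Static Regret, Full Information). *Run Algorithm 1 with $\eta=D/\big(L\sqrt{(\zeta/q+\tau)T}\big)$. The losses may depend on the past.*

*(a) Use selection with $\tau=\Delta$. For every fixed $u\in\mathcal X$,*
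$$\mathbb E\max_i\mathrm{Reg}_i(u)\le2LD\sqrt{(\zeta/q+\Delta)T}.\tag{7}$$
*With probability at least $1-\beta$, $\max_i\mathrm{Reg}_i(u)$ exceeds the right side by at most $LD\sqrt{2\Delta T\ln(1/\beta)}$. For oblivious losses, one may take $u=x^*$.*

*(b) Suppose that $d^2(\cdot,u)$ is g-convex on $\mathcal X$ for all $u\in\mathcal X$. Use tree averaging with $\tau=2\Delta$. Then, for every loss sequence,*
$$\max_i\mathrm{Reg}_i(x^*)\le2LD\sqrt{(\zeta/q+2\Delta)T}.\tag{8}$$

With $q=\lceil\zeta\rceil$, (7) is at most $3LD\sqrt{\Delta T}$ on every manifold.

By Hessian comparison, (1) implies the hypothesis of part (b). Thus (8) with $q=1$ compares directly with [1, Theorem IV.2]. By Lemma II.5, it replaces the factor $n^{1/4}C_2^{-1}\sqrt{\zeta/\lambda}$ in (2) with
$$O\big(\sqrt\zeta+\lambda^{-1/4}\sqrt{\log2n}\big).$$
It also makes the invariance assumption of [1, Remark III.5] unnecessary, since all iterates are feasible by construction.

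Determinism is possible on arbitrary domains too, if all agents play the same point.

> **Algorithm 2** (Common-Point Radial Descent)
>
> Fix $\tau=2\Delta$, a spanning tree of depth at most $\Delta$, and $z_1=z_2\in\mathcal X$.
> 1. For $t\in I_b$, each agent $j$ plays $z_b$ and obtains a subgradient $g_{j,t}\in T_{z_b}\mathcal M$.
> 2. During the first half of block $b+1$, the agents sum $G_b=\frac1n\sum_j\sum_{t\in I_b}g_{j,t}$ along the tree.
> 3. During the second half, the root broadcasts $z_{b+2}=\mathrm R_{z_b}(-\eta G_b)$.

**Theorem IV.3** (Deterministic Regret). *The following hold for every loss sequence.*

*(a) With $\eta=D/(L\sqrt{2\zeta\Delta T})$, Algorithm 2 satisfies $\max_i\mathrm{Reg}_i(x^*)\le2LD\sqrt{2\zeta\Delta T}$.*

*(b) Suppose that functions can be transmitted. Sum $F_b=\sum_{t\in I_b}f_t$ along the tree instead of $G_b$, and set $z_{b+2}=\mathrm U_{\lceil\zeta\rceil}(z_b,F_b)$ with $\eta=D/(L\sqrt{3\Delta T})$. Then $\max_i\mathrm{Reg}_i(x^*)\le2LD\sqrt{3\Delta T}$.*

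Part (b) and Lemma II.5 extend the rate of [3, Theorem 3] from Hadamard manifolds to all manifolds. Our analysis also gives strongly convex losses the accelerated network dependence sought in [4], which [3] obtained in the Hadamard case.

**Proposition IV.4.** *Suppose that the subgradients satisfy (3) with an additional term $\frac\mu2d^2(x,u)$ on the right, where $\mu>0$. Run Algorithm 1 with selection, $\tau=\Delta$ and $q=1$. Let each of the two learners use step size $1/(\mu s)$ in its own $s$-th round. Then, for every fixed $u\in\mathcal X$,*
$$\mathbb E\max_i\mathrm{Reg}_i(u)\le\frac{2L^2}{\mu}(\zeta+2\Delta)(2+\ln T).$$

## V. Decentralized Online Riemannian Optimization: Bandit Feedback

As in [1], we now assume that $\mathcal X$ has nonempty interior. We use the same estimator,
$$\hat g=\frac d{2\delta}\big(f(\mathrm{Exp}_z(\delta\omega))-f(\mathrm{Exp}_z(-\delta\omega))\big)\,\omega,\tag{9}$$
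where $\omega$ is uniform on the unit sphere of $T_z\mathcal M$.

The next lemma replaces the subconvexity estimate [1, Lemma V.1]. Minimizing geodesics may now jump when their endpoints move, so we perturb the initial conditions of a geodesic instead. The second-moment bound follows Shamir's idea of using concentration on the sphere [23].

**Lemma V.1.** *For every $\varepsilon>0$, there is a compact set $\mathcal Z\subset\mathrm{int}\,\mathcal X$ within distance $\varepsilon$ of every point of $\mathcal X$. For any such $\mathcal Z$, there is $\delta_0\in(0,\varepsilon]$ with the following property. Let $0<\delta\le\delta_0$, $z,u\in\mathcal Z$ and $a\in\mathrm{Log}_z(u)$, and let $f$ be g-convex and $L$-Lipschitz on $\mathcal X$. Then both queries in (9) lie in $\mathcal X$, and*
$$\langle\mathbb E\hat g,a\rangle\le f(u)-f(z)+2L\varepsilon,\qquad\|\mathbb E\hat g\|^2\le2L^2,\qquad\mathbb E\|\hat g\|^2\le4dL^2.$$

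The set $\mathcal Z$ need not be convex. The threshold $\delta_0$ comes from compactness and does not depend on the losses.

> **Algorithm 3** (Two-Point Radial Descent)
>
> Take $\varepsilon=D/(4T)$, and take $\mathcal Z$ and $\delta$ from Lemma V.1. Run Algorithm 2 from $z_1=z_2\in\mathcal Z$ with two changes.
> 1. Each $g_{j,t}$ is the estimator (9) for $f_{j,t}$ at $z_b$, with an independent direction.
> 2. The root broadcasts $z_{b+2}=\mathrm P_{\mathcal Z}(\mathrm R_{z_b}(-\eta G_b))$.

**Theorem V.2** (Static Regret, Bandit Feedback). *Let $S=\sqrt{\zeta(\Delta+d/n)T}$ and $\eta=D/(2LS)$. For oblivious losses and every agent $i$, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Reg}_i^{\rm 2Ban}(x^*)\le6LD\sqrt{\zeta(\Delta+d/n)T}.$$

## VI. Lower Bounds

The following bounds allow randomized algorithms and unlimited messages. The adversary is oblivious.

**Theorem VI.1.** *Let $\mathcal M$ be complete, with curvature at most $K_{\max}$. Suppose that $\mathcal X$ lies in the closed ball of radius $r_{\rm cx}$ about some $o\in\mathcal X$. For every graph and every algorithm, even one that observes entire local losses, there are losses and an agent $i$ with*
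$$\mathbb E\,\mathrm{Reg}_i(x^*)\ge\frac{LD}{230}\min\{T,\sqrt{\Delta T}\}.$$
*The same bound holds for $\mathrm{Reg}_i^{\rm 2Ban}$.*

This covers every domain satisfying (1), as well as the closed hemisphere. On all these domains and on every graph, the minimax regret of the worst agent is therefore
$$\Theta\big(LD\min\{T,\sqrt{\Delta T}\}\big)$$
when agents see their local losses. One subgradient per round suffices whenever $\zeta=O(\Delta)$.

**Theorem VI.2.** *Let $\mathcal X$ be a Euclidean ball of diameter $D$.*

*(a) Suppose that two sets of at least $\alpha n$ agents each are at graph distance at least $\ell$, where $1\le\ell\le T$. If $d\ge T/\ell$, every algorithm has $\frac1n\sum_i\mathbb E\,\mathrm{Reg}_i(x^*)\ge\frac13\alpha^2LD\sqrt{\ell T}$ on some losses.*

*(b) If $nT\ge d^3$, every two-point algorithm has $\frac1n\sum_i\mathbb E\,\mathrm{Reg}^{\rm 2Ban}_i(x^*)\ge\frac1{42}LD\sqrt{dT/n}$ on some losses.*

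For a ring with $4\mid n$, part (a) applies with $\alpha=1/4$ and $\ell=n/4$. The lazy random walk on this ring has $\lambda=\Theta(n^{-2})$. Hence the exponent in $\lambda^{-1/4}$ is optimal even for the averaged regret of [1].

Part (b) and Theorem VI.1 show that Theorem V.2 is minimax optimal, up to an absolute constant, over the class of nonnegatively curved domains when $T\ge\max\{\Delta,d^3/n\}$.

## VII. Conclusion

We obtained decentralized regret bounds on arbitrary compact g-convex domains. They are independent of positive curvature and of the injectivity radius, and their dependence on the network diameter is optimal for the worst agent. The algorithms use flooding or a spanning tree instead of weighted gossip, and they perform several projections per step.

Three questions remain. First, we do not know whether a deterministic algorithm with one subgradient per round attains $\sqrt{(\zeta+\Delta)T}$ when $\zeta$ is large and squared distances are nonconvex. Second, our lower bounds do not address the dependence on $\zeta$. Third, we have not determined the *averaged* regret on every graph. Under (1), the disagreement estimate [4, Lemma 3.1] has no factor of $n$, so on expanders the average agent can avoid the factor $\sqrt{\log n}$ that the worst agent must pay.

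## Appendix

### A. Proof of Lemma II.5

Put $\sigma=\sigma_2(W)$. If $\sigma=0$, the graph is complete. Otherwise, let $k=\lceil\ln(2n)/\sqrt{2\lambda}\rceil$, let $p_k$ be the Chebyshev polynomial of degree $k$, and set $Q=p_k(W/\sigma)/p_k(1/\sigma)$. Since $\operatorname{arcosh}(1/\sigma)\ge\sqrt{2\lambda}$,
$$\|Q-\tfrac1n\mathbf 1\mathbf 1^\top\|_2\le1/p_k(1/\sigma)<2e^{-k\sqrt{2\lambda}}\le1/n.$$
All entries of $Q$ are therefore positive. But $Q_{ij}=0$ if $i$ and $j$ are more than $k$ edges apart. ∎

### B. Proof of Lemma III.1

The pair with the smallest priority reaches every agent within $\Delta$ exchanges. Its owner is almost surely unique and is uniformly distributed, which proves (a).

For (b), the trips to and from the root take at most $\Delta$ exchanges each. By convexity, a merge does not increase the weighted sum of squared distances to $u$. The final point has weight $n$. ∎

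### C. Proof of Lemma III.2

Put $x'=\mathrm{Exp}_x(v)$, so that $d(y,x')\le d(x,x')\le r$. We first show that
$$d(y,p)\le d(x',p)\quad\text{for all }p\in\mathcal X\text{ with }d(x,p)\le r.\tag{10}$$

We have $d(y,p)\le3r$. Hence $w=\mathrm{Exp}_y^{-1}(x')$ and $b=\mathrm{Exp}_y^{-1}(p)$ are defined, and the unique minimizing geodesic from $y$ to $p$ lies in $\mathcal X$. If $\langle w,b\rangle>0$, the first variation formula shows that moving along this geodesic decreases the distance to $x'$. This contradicts the choice of $y$, so $\langle w,b\rangle\le0$.

The geodesic $s\mapsto\mathrm{Exp}_y(sw)$, $s\in[0,1]$, stays within $r$ of $x'$ and hence within $3r$ of $p$. By (4), $\frac12d^2(\cdot,p)$ is convex along it. Its initial derivative is $-\langle w,b\rangle\ge0$, which proves (10). Taking $p=x$ gives $d(x,y)\le\|v\|$.

Now let $\theta=r/D$ and $p=\mathrm{Exp}_x(\theta a)\in\mathcal X$. Then $d(x,p)=\theta\|a\|\le r$ and $d(p,u)=(1-\theta)\|a\|$. The geodesic from $x$ to $x'$ stays within $2r$ of $p$. Thus (10), (4) and Taylor's formula give
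$$d^2(y,p)\le d^2(x',p)\le\theta^2\|a\|^2-2\theta\langle v,a\rangle+2\|v\|^2.$$
By the triangle inequality and convexity of the square,
$$d^2(y,u)\le\frac{d^2(y,p)}\theta+(1-\theta)\|a\|^2\le\|a\|^2-2\langle v,a\rangle+\frac2\theta\|v\|^2.\qquad∎$$

### D. Proof of Theorem III.3

Let $h=\|v\|/m\le r$ and $C=2D/r$. We claim that $d(x,y_k)\le kh$. Lemma III.2 gives this for $k=1$. If it holds for $k$, then $\|w_k/k\|\le h$. Hence $y_{k+1}$ is defined and $d(y_k,y_{k+1})\le h$. This proves the claim, and with it the bound $d(x,y_m)\le\|v\|$.

Put $\phi_k=d^2(y_k,u)-d^2(x,u)$ and choose $a_k\in\mathrm{Log}_{y_k}(u)$. Lemma III.2 gives
$$\phi_1\le-\frac2m\langle v,a\rangle+Ch^2,\qquad\phi_{k+1}\le\phi_k+\frac2k\langle w_k,a_k\rangle+Ch^2.$$
Lemma II.4, applied at $y_k$, gives
$$2\langle w_k,a_k\rangle\le\phi_k+\zeta k^2h^2.$$
Substituting and dividing by $k+1$, we get
$$\frac{\phi_{k+1}}{k+1}\le\frac{\phi_k}k+\zeta h^2+\frac{Ch^2}{k+1}.$$
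Sum over $k=1,\dots,m-1$ and multiply by $m$:
$$\phi_m\le-2\langle v,a\rangle+\Big(\zeta+\frac{CH_m}m\Big)\|v\|^2.$$
Finally, $CH_m/m\le1\le\zeta$. ∎

### E. Proof of Lemma IV.1

Theorem III.3 gives $d(x,x^k)\le k\eta L/q$, and so $f(x^k)\ge f(x)-k\eta L^2/q$. By (6) and (3),
$$\begin{aligned}d^2(x^{k+1},u)-d^2(x^k,u)&\le-\frac{2\eta}q\big(f(x^k)-f(u)\big)+\frac{2\zeta\eta^2L^2}{q^2}\\&\le-\frac{2\eta}q\big(f(x)-f(u)\big)+\frac{2(k+\zeta)\eta^2L^2}{q^2}.\end{aligned}$$
Sum over $k=0,\dots,q-1$ and divide by $2\eta$. ∎

### F. Proof of Theorem IV.2

After $s$ updates within block $b$, every agent is within $s\eta L$ of $z_b$. In the corresponding round $t$, the Lipschitz property gives
$$f_t(x_{i,t})-f_t(u)\le\frac1n\sum_j\big(f_{j,t}(x_{j,t})-f_{j,t}(u)\big)+2s\eta L^2.\tag{11}$$
Over the block, the last term sums to at most $\eta L^2|I_b|(\tau-1)$. Put $A_b=\frac1n\sum_jd^2(y_{j,b},u)$. Lemma IV.1 telescopes along the path of each agent, so
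$$\sum_{t\in I_b}\big(f_t(x_{i,t})-f_t(u)\big)\le\frac{d^2(z_b,u)-A_b}{2\eta}+\eta L^2|I_b|\Big(\frac\zeta q+\tau\Big).$$

For $b\le B-2$, define $\xi_b=d^2(z_{b+2},u)-A_b$. Sum over blocks, bound the two initial squared distances by $D^2$, and discard the two final terms $A_b\ge0$. With the stated $\eta$, this yields
$$\max_i\mathrm{Reg}_i(u)\le2LD\sqrt{(\zeta/q+\tau)T}+\sum_{b\le B-2}\frac{\xi_b}{2\eta}.\tag{12}$$

In case (b), Lemma III.1 gives $\xi_b\le0$ for all $u$ simultaneously. This proves (8).

In case (a), let $\mathcal F_b$ be the history through block $b$. The priorities that determine $z_{b+2}$ are drawn at the start of block $b+1$. Hence $\xi_b$ is $\mathcal F_{b+1}$-measurable, and $\mathbb E[\xi_b\mid\mathcal F_b]=0$ by Lemma III.1. This proves (7).

The points $y_{j,b}$ are within $2\tau\eta L$ of one another. Given $\mathcal F_b$, the variable $\xi_b/(2\eta)$ therefore lies in an interval of length $2LD\tau$. There are at most $T/\tau$ such variables. By the Azuma–Hoeffding inequality, the sum in (12) exceeds $c>0$ with probability at most $\exp(-c^2/(2L^2D^2\tau T))$. ∎

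### G. Proofs of Theorem IV.3 and Proposition IV.4

For Theorem IV.3(a), (3) and (6) give
$$\sum_{t\in I_b}\big(f_t(z_b)-f_t(u)\big)\le\frac{d^2(z_b,u)-d^2(z_{b+2},u)}{2\eta}+\zeta\eta\|G_b\|^2.$$
Here we define $z_{B+1}$ and $z_{B+2}$ by the update rule, although they are never played. Since $\|G_b\|^2\le2\Delta|I_b|L^2$, the regret is at most $D^2/\eta+2\zeta\eta L^2\Delta T$.

For (b), apply Lemma IV.1 to $F_b$ with Lipschitz constant $|I_b|L$. The regret is at most $D^2/\eta+3\eta L^2\Delta T$. The stated step sizes give both claims. ∎

For Proposition IV.4, consider one of the two learners. In its $s$-th round, (6) and strong convexity give
$$f_{j,t}(x)-f_{j,t}(u)\le\frac{\mu(s-1)}2d^2(x,u)-\frac{\mu s}2d^2(x^+,u)+\frac{\zeta L^2}{\mu s},$$
where $x=x_{j,t}$ and $x^+$ is its update. Average over $j$. The distance terms telescope within blocks, and they telescope in expectation across blocks by Lemma III.1(a). The remainder is at most $\zeta L^2H_T/\mu$.

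Adding the strong convexity inequalities at two points gives $D\le2L/\mu$. This bounds the distance between agents in the learner's first block. In its $k$-th block, $k\ge2$, that distance is at most $2L/(\mu(k-1))$. As in (11), disagreement therefore costs at most $2\Delta L^2(1+H_T)/\mu$. Add the contributions of the two learners and use $H_T\le1+\ln T$. ∎

### H. Proof of Lemma V.1

*Interior geodesics.* We recall a standard fact, as in [20]: a geodesic $\gamma:[0,1]\to\mathcal X$ that starts in the interior stays there on $[0,1)$. Suppose instead that it first leaves the interior at $s_0<1$. Choose $s_1<s_0<s_2$ so that $\gamma|_{[s_1,s_2]}$ is shorter than $r$. Put $p=\gamma(s_2)$ and $V=\mathrm{Exp}_p^{-1}(B(p,r)\cap\mathrm{int}\,\mathcal X)$. For $c=(s_2-s_0)/(s_2-s_1)$, the set $\mathrm{Exp}_p(cV)$ is open and contains $\gamma(s_0)$. It lies in $\mathcal X$ by g-convexity, a contradiction.

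It follows that the interior is dense in $\mathcal X$, so $\mathcal Z$ exists. It also follows that geodesics in $\mathcal X$ between points of $\mathcal Z$ lie in the interior.

*Choice of $\delta_0$.* The triples $(z,u,a)$ in the statement form a compact set. For small $w\in T_z\mathcal M$, let $\gamma_w$ be the geodesic with
$$\gamma_w(0)=\mathrm{Exp}_z(w),\qquad\gamma_w'(0)=\mathrm{Exp}_z'(w)[a],$$
where $\mathrm{Exp}_z'$ is the differential. The geodesic $\gamma_0$ runs from $z$ to $u$ in the interior. Geodesics depend continuously on their initial conditions. Hence there is $\delta_0\in(0,\min\{\varepsilon,r\}]$ such that, for all triples and all $\|w\|\le\delta_0$,
$$\gamma_w([0,1])\subset\mathrm{int}\,\mathcal X,\qquad d(\gamma_w(1),u)\le\varepsilon,\qquad\|\mathrm{Exp}_z'(w)\|\le\sqrt2.$$
In particular, both queries are feasible.

*Mean.* The function $h=f\circ\mathrm{Exp}_z$ is $\sqrt2L$-Lipschitz on the ball of radius $\delta$. The divergence theorem gives $\mathbb E\hat g=\mathbb E_w\nabla h(w)$, with $w$ uniform in that ball. Thus $\|\mathbb E\hat g\|^2\le2L^2$. Wherever $h$ is differentiable, convexity along $\gamma_w$ gives
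$$\langle\nabla h(w),a\rangle=(f\circ\gamma_w)'(0)\le f(\gamma_w(1))-f(\gamma_w(0))\le f(u)-f(z)+2L\varepsilon.$$
This holds for almost every $w$, and averaging proves the first inequality.

*Second moment.* For $d=1$, we have $\|\hat g\|\le L$. For $d\ge2$, the function $\psi(\omega)=(h(\delta\omega)-h(-\delta\omega))/(2\delta)$ has mean zero and is $\sqrt2L$-Lipschitz on the unit sphere. The spherical Poincaré inequality gives $\mathbb E\psi^2\le2L^2/(d-1)$. Therefore $\mathbb E\|\hat g\|^2=d^2\,\mathbb E\psi^2\le4dL^2$. ∎

### I. Proof of Theorem V.2

Choose $u\in\mathcal Z$ with $d(u,x^*)\le\varepsilon$, and choose $a_b\in\mathrm{Log}_{z_b}(u)$. Projection onto $\mathcal Z$ moves a point of $\mathcal X$ by at most $\varepsilon$. By (6),
$$d^2(z_{b+2},u)\le d^2(z_b,u)+2\eta\langle G_b,a_b\rangle+2\zeta\eta^2\|G_b\|^2+2D\varepsilon.$$

Let $\mathbb E_b$ denote expectation given the history before block $b$. This history determines $z_b$, and the estimators of block $b$ are conditionally independent. Lemma V.1 gives
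$$\mathbb E_b\langle G_b,a_b\rangle\le\sum_{t\in I_b}\big(f_t(u)-f_t(z_b)+2L\varepsilon\big)$$
and
$$\mathbb E_b\|G_b\|^2\le2L^2|I_b|^2+\frac{4dL^2|I_b|}n\le4L^2|I_b|\Big(\Delta+\frac dn\Big).$$

Sum over the at most $T$ blocks. Replacing $z_b$ by the queried points and $u$ by $x^*$ costs at most $2L\varepsilon T$. We obtain
$$\mathbb E\,\mathrm{Reg}_i^{\rm 2Ban}(x^*)\le\frac{D^2+D\varepsilon T}\eta+4\eta L^2S^2+4L\varepsilon T=\frac92LDS+LD.$$
Since $S\ge1$, the claim follows. ∎

### J. Proof of Theorem VI.1

Let $R=\max_{x\in\mathcal X}d(o,x)$, so that $D/2\le R\le r_{\rm cx}$. Put $c=R/5$ and choose $p\in\mathcal X$ with $d(o,p)=c$. Define
$$\varphi_0(x)=d(x,o),\qquad\varphi_1(x)=\max\{d(x,p),\,2d(x,o)-2c\}.$$

By Hessian comparison, the distance from a point is convex along geodesics that stay within $r_{\rm cx}$ of that point. Thus $\varphi_0$ is g-convex on $\mathcal X$. Where $d(x,o)<4c$, both terms of $\varphi_1$ are convex. Where $d(x,o)>3c$, the second term is the maximum. These two open regions cover $\mathcal X$, so $\varphi_1$ is g-convex. Both functions are $2$-Lipschitz and have subgradients of norm at most $2$. Moreover,
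$$\varphi_0+\varphi_1\ge c,\qquad\varphi_0(o)=\varphi_1(p)=0,\qquad\varphi_0(p)=\varphi_1(o)=c.$$

Let $\ell=\min\{T,\lceil\Delta/2\rceil\}$. If $n>1$, take two agents at distance $\Delta$. Every agent is at distance at least $\ell$ from one of them. So one of the two, say $i$, is at distance at least $\ell$ from a set $A$ of at least $n/2$ agents. If $n=1$, take $A=\{i\}$.

Form $M=\lfloor T/\ell\rfloor$ periods of length $\ell$ and draw independent fair bits $\beta_1,\dots,\beta_M$. In period $k$, give the agents in $A$ the loss $\frac L2\varphi_{\beta_k}$. All other losses are zero.

Information travels one edge per round, so the points chosen by agent $i$ in period $k$ are independent of $\beta_k$. Its expected total loss is therefore at least $\frac{|A|}{2n}Lc\ell\cdot\frac M2$. Let $M_0$ and $M_1$ count the bits of each value. The better of $o$ and $p$ has total loss $\frac{|A|}{2n}Lc\ell\min\{M_0,M_1\}$. Khintchine's inequality gives $\mathbb E|M_0-M_1|\ge\sqrt{M/2}$. Since $M\ge T/(2\ell)$, the expected regret is at least
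$$\frac{Lc\ell}8\sqrt{M/2}\ge\frac{LD}{160}\sqrt{\ell T}\ge\frac{LD}{230}\min\{T,\sqrt{\Delta T}\}.$$
Some fixed sequence of bits attains this bound. ∎

### K. Proof of Theorem VI.2

Center the ball at the origin. In both parts it suffices to give a distribution over loss sequences.

(a) Let $M=\lfloor T/\ell\rfloor$. Let the first $M$ coordinates of $u$ be independent and uniform on $\pm D/(2\sqrt M)$, and let the others be zero. In the $k$-th period of length $\ell$, give the first set of agents the loss $L|x^{(k)}-u^{(k)}|$. All other losses are zero.

The point $u\in\mathcal X$ has zero loss, so no agent has negative regret. The decisions of the second set in period $k$ are independent of $u^{(k)}$. Each of its agents therefore has expected global loss at least $\alpha LD/(2\sqrt M)$ in each of $M\ell$ rounds. The averaged regret is at least
$$\tfrac12\alpha^2LD\ell\sqrt M\ge\tfrac13\alpha^2LD\sqrt{\ell T}.$$

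(b) We adapt the hypercube argument of Duchi et al. [24] to bounded gradients. Put $N=nT$ and $c=d/(6\sqrt N)$, so that $c\sqrt d\le1/6$. Draw $\sigma$ uniformly from $\{\pm1\}^d$. Given $\sigma$, draw independent unit vectors $g_{j,t}$ with density $1+c\langle\sigma,g\rangle$ relative to the uniform law on the sphere. Their mean is $c\sigma/d$. Set $f_{j,t}(x)=L\langle g_{j,t},x\rangle$.

After each round, reveal to all agents each vector $\Pi g_{j,t}$, where $\Pi$ is the orthogonal projection onto the span of agent $j$'s two queries. This only adds information. By reflection symmetry, $\Pi g$ has density $1+c\langle\sigma,\Pi g\rangle\ge1/2$ relative to its law when $g$ is uniform.

Let $\sigma^k$ be $\sigma$ with coordinate $k$ flipped. Bounding relative entropy by $\chi^2$, the laws of one observation under $\sigma$ and $\sigma^k$ have relative entropy at most $8c^2\|\Pi e_k\|^2/d$. Let $P_\sigma$ be the law of the full transcript $\mathcal T$, including the algorithm's randomness. Since $\sum_k\|\Pi e_k\|^2\le2$, the chain rule gives
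$$\frac1d\sum_k\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^k})\le\frac{16c^2N}{d^2}\le\frac12.$$

Put $\hat\sigma=\mathbb E[\sigma\mid\mathcal T]$. By convexity of total variation and Pinsker's inequality,
$$\mathbb E\|\hat\sigma\|^2\le\sum_k\mathbb E|\hat\sigma_k|\le\sum_k\mathbb E\,\mathrm{TV}(P_\sigma,P_{\sigma^k})\le\frac d2.$$

A query $x$ in round $t$ is chosen before that round's losses are observed. Its expected global loss is therefore
$$\frac{Lc}d\,\mathbb E\langle\hat\sigma,x\rangle\ge-\frac{LDc}{2\sqrt{2d}}.$$
The comparator $-D\sigma/(2\sqrt d)$ has expected loss $-LDc/(2\sqrt d)$ per round. Every agent thus has expected regret at least
$$\frac{1-2^{-1/2}}{12}LD\sqrt{dT/n}\ge\frac1{42}LD\sqrt{dT/n}.\qquad∎$$
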